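\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\hm}{{\hat m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Change-Point Selection of Bernstein Polynomial Degrees\\ Has a Phase Transition at $(\log n)^3$ Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The degree of the maximum likelihood Bernstein density estimator is chosen by fitting a change point to the log-likelihood increments of $k$ candidate degrees. We give an asymptotic theory of this data-driven estimator, for $k$ growing no faster than a small power of the sample size $n$. Its behavior is governed by the ratio $k/(\log n)^3$. A true degree is recovered if and only if the ratio tends to zero. Over analytic univariate densities, the minimax $\chi^2$ rate $\log n/n$ is attained if and only if the ratio stays away from zero and infinity. On sufficiently smooth analytic classes the exact minimax constant is attained when the ratio has a limit in $[1/4,1)$. In dimension $d\ge2$, with degrees chosen from the marginals, the estimator is consistent for all positive continuous densities if and only if the lower limit of the ratio is at least one. It attains the analytic minimax rate $(\log n)^d/n$ when the ratio is a large constant. A change of time scale gives a rule that both recovers true degrees and is consistent for all positive continuous densities.
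\end{abstract}

\section{Introduction}
Every nonparametric density estimator has a smoothing parameter, and its performance depends on how that parameter is chosen from the data. For Bernstein polynomial estimators the parameter is the degree. Vitale \cite{Vitale} used these polynomials to smooth the empirical distribution. Guan \cite{Guan16} treated the polynomials with positive coefficients of Lorentz \cite{Lorentz} as a beta mixture model and fitted them by maximum likelihood. Wang and Guan \cite{WG} extended the method to $[0,1]^d$. Rates of convergence for deterministic degrees and for Bayesian beta mixtures can be found in \cite{Ghosal,KV,Rousseau}.

In \cite{Guan16,WG}, and in the related work on grouped and contaminated data \cite{Guan17,GuanDec}, the degree is chosen without a penalty or a validation sample. One computes the maximized log-likelihoods of $k$ consecutive degrees, treats their increments as exponential variables with one change of mean, and selects the estimated change point. Wang and Guan \cite{WG} observed in simulations that this seems to recover the degree of a beta density. They aimed at the nearly parametric rate $\log n/n$, and they asked how the method behaves for analytic densities. Their theorem concerns a deterministic degree. To our knowledge nothing has been proved about the selected degree or about the estimator that uses it.

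We answer these questions. The answers depend on the length $k$ of the list, which looks like a mere computational limit. The rule turns out to act as a penalized likelihood, with a penalty per degree equal to $\log n$ times the average gain along the flat part of the list. At large degrees the positivity constraints let the model fit only about $(k\log n)^{1/2}$ of its $k$ parameters. The penalty on twice the log-likelihood is therefore about $\{(\log n)^3/k\}^{1/2}$. As $k$ grows, the rule passes from BIC through AIC to a rule that fits noise, and the last transition occurs at $k=(\log n)^3$. In several dimensions this overfitting is what makes the estimator consistent.

Several ingredients have precedents. The change-point statistic has the same leading terms as Rissanen's description length for regression \cite{Rissanen}. Other ways of reading a penalty from the flat part of a fit curve are surveyed in \cite{Arlot}. The random walk limit for a constant penalty is due to Shibata \cite{Shibata} and Woodroofe \cite{Woodroofe}. The scale $(k\log n)^{1/2}$ appears in the work of Vinayak et al.\ \cite{VKVK} on binomial mixtures, through the size of the Bernstein coefficients of orthogonal polynomials. The effective dimension of mixture likelihoods with a fixed kernel is studied in \cite{PW,HSW,ZV}. Exact constants for analytic functions in Gaussian noise are given in \cite{GLT}.

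Section \ref{sec:method} describes the estimator and the selection rules. Section \ref{sec:results} states the results, and Section \ref{sec:concl} discusses their scope. All proofs are in the Appendices.

\section{Methodology}\label{sec:method}
\subsection{Notations}
We write $L=\log n$, and ``whp'' means with probability tending to one. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. Let
$$b_{mi}(x)=\binom mi x^i(1-x)^{m-i},\qquad \beta_{mi}=(m+1)b_{mi},\qquad 0\le i\le m .$$
Their tensor products on $[0,1]^d$ are $b_{\bm m\bm i}$ and $\beta_{\bm m\bm i}$. A scalar degree $m$ stands for $(m,\dots,m)$. If $h=\sum q_{\bm i}b_{\bm m\bm i}$, the $q_{\bm i}$ are the \emph{coefficients of $h$ in degree $\bm m$}. The coefficients in any higher degree are convex combinations of them.

Let $V_m$ be the space of polynomials of degree at most $m$ in each variable, and $\Pi_m$ the projection onto it in $L^2[0,1]^d$. The orthonormal Legendre polynomials on $[0,1]$ are $\varphi_j$. They satisfy $\varphi_j^2\le 2j+1$.

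\subsection{Maximum Approximate Bernstein Likelihood Estimation}
The model $\cB_{\bm m}$ consists of all mixtures of the densities $\beta_{\bm m\bm i}$. These models are nested. A \emph{Bernstein density} is a member of some $\cB_m$, and its \emph{true degree} $m_*$ is the least such $m$. Examples are the beta densities with integer shapes and all polynomial densities that are positive on the cube.

Let $\bm x_1,\dots,\bm x_n$ be a sample from $f$, and put $\ell(g)=\sum_i\log g(\bm x_i)$. Let $\hat f_{\bm m}$ maximize $\ell$ over $\cB_{\bm m}$, and let $\ell_{\bm m}=\ell(\hat f_{\bm m})$, so that $\ell_0=0$. The likelihood ratio and the normalized $\chi^2$ loss are
$$\Lambda(g)=2\{\ell(g)-\ell(f)\},\qquad \Lambda_m=\Lambda(\hat f_m),\qquad \cL(g)=n\int\frac{(g-f)^2}{f}.$$
An estimator is \emph{consistent} if its $L^1$ distance from $f$ tends to zero in probability.

\subsection{Optimal Degrees}
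Consider the degrees $0,1,\dots,k$. Fix any tolerance $\eta\in(0,1]$ and put
$$A_m=\max(\ell_m-\ell_0,\eta),\qquad G_m=\max(\ell_k-\ell_m,\eta).$$
Given a time scale $t_m$, the selected degree is the smallest maximizer of
\begin{equation}\label{eq:rule}
R(m)=-t_m\log\frac{A_m}{t_m}-(t_k-t_m)\log\frac{G_m}{t_k-t_m},\qquad 1\le m\le k,
\end{equation}
where the second term is zero at $m=k$.

The \emph{marginal rule} of \cite{Guan16,WG} takes $t_m=m$ and applies \eqref{eq:rule} to the univariate log-likelihoods of each coordinate. This gives $\hat{\bm m}=(\hm_1,\dots,\hm_d)$ and the estimator $\hat f_{\mathrm B}=\hat f_{\hat{\bm m}}$. The tolerance is our only change to their statistic. It keeps $R$ finite when two computed log-likelihoods agree, and its value plays no role in the results.

We also propose a \emph{joint rule}. It takes $t_m=m^{d/2}$ and applies \eqref{eq:rule} once, to the $d$-variate log-likelihoods. This gives a degree $\tilde m$ and the estimator $\tilde f_{\mathrm B}=\hat f_{\tilde m}$.

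\section{Asymptotic Results}\label{sec:results}
All results are under the following assumption.
\begin{assump}\label{as:k}
$k=k_n\to\infty$ and $k\le n^a$, where $a>0$ is a small constant depending only on $d$.
\end{assump}
Let $I(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$, which increases from $0$ to $\log4$ on $[0,1]$. Define
$$D(m,y)=m\,I^{-1}\{\min(y/m,\log 4)\},\qquad D(m)=D(m,L),\qquad \gamma=LD(k)/k .$$
Then $D(m)=m$ for $m\le L/\log4$, and $D(m)\sim(mL)^{1/2}$ when $m/L\to\infty$. Hence
\begin{equation}\label{eq:gamma}
\gamma\asymp\min\{L,(L^3/k)^{1/2}\},\qquad\text{and}\qquad \gamma\sim(L^3/k)^{1/2}\ \text{ if }k/L\to\infty .
\end{equation}
The next lemma identifies $D(m)$ as the number of parameters that the model really fits.

\begin{lemma}\label{lem:profile}
Let $d=1$, let $f$ be a fixed Bernstein density, and let $\log k=o(L)$. For every $\eps>0$,
$$\max_{m_*\le m\le k}\{|\Lambda_m-D(m)|-\eps D(m)\}\le O_P(1).$$
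\end{lemma}
We shall see that $\hm$ behaves like the maximizer of $\Lambda_m-\gamma m$. This leads to the phase transition.

\begin{theorem}\label{thm:degree}
Let $d=1$, let $f$ be a fixed nonuniform Bernstein density, and let $\log k=o(L)$.
\begin{itemize}
\item[(i)] $\Pr(\hm=m_*)\to1$ if and only if $k/L^3\to0$.
\item[(ii)] If $k/L^3\to\kappa\in(0,1)$, then $\hm=O_P(1)$. If also all coefficients of $f$ in degree $m_*$ are positive, then $\hm-m_*$ converges in law to the maximizer over $r\ge0$ of $\sum_{i=1}^r(\xi_i^2-\kappa^{-1/2})$, with $\xi_i$ independent standard normal, and
$$\Pr(\hm=m_*)\to\exp\Big\{-\sum_{r\ge1}r^{-1}\Pr(\chi^2_r>r\kappa^{-1/2})\Big\}>0 .$$
\item[(iii)] If $k/L^3\to1$, then $\hm\to\infty$ in probability.
\item[(iv)] If $k/L^3\to\kappa\in(1,\infty)$, then $\hm/L\to1/I(x)$ in probability, where $x\in(0,1)$ is the solution of $\log\{(1+x)/(1-x)\}=-\kappa^{1/2}\log(1-x^2)$.
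\item[(v)] If $k/L^3\to\infty$, then $4L^2\hm/k\to1$ in probability.
\end{itemize}
\end{theorem}

\begin{rem}
The density may vanish at the endpoints, so part (i) covers the beta marginals simulated in \cite{WG}. The implied penalty $\gamma$ is that of BIC when $k\le L/\log4$ and that of AIC when $k\sim L^3/4$. In parts (iv) and (v) the selected degree does not depend on $f$ to first order.
\end{rem}

We turn to rates of convergence. Fix $0<\delta\le4^{-d}$ and $M\ge2^d$. Consider the densities $f\ge\delta$ whose univariate marginals all lie at $L^2$ distance at least $\delta$ from the uniform density. The last condition ensures that there is a change point to be found. Among these densities define, for $\rho>1$ and $s>0$,
\begin{align*}
\cA(\rho)&=\{f:\ \|f-\Pi_rf\|_2\le M\rho^{-r}\text{ for all }r\ge0\},\\
\cH(s)&=\{f:\ \|f-\Pi_rf\|_2\le M(r+1)^{-s}\text{ for all }r\ge0\}.
\end{align*}
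By the classical theorems of Bernstein and Jackson, these conditions hold, with suitable constants, for analytic densities and for H\"older densities of order $s$, respectively. The benchmark for analytic classes is the following.

\begin{lemma}\label{lem:minimax}
For any sequence of estimators and any $\eps>0$, there are $f_n\in\cA(\rho)$ under which $\cL\ge(1-\eps)\{L/(2\log\rho)\}^d$ whp.
\end{lemma}

\begin{theorem}\label{thm:analytic}
Let $d=1$.
\begin{itemize}
\item[(i)] There are $f_n\in\cA(\rho)$ under which $\cL(\hat f_{\mathrm B})\ge cL\max(\gamma,1/\gamma)$ whp. If $k\ge L^2$, then $\cL(\hat f_{\mathrm B})\le CL\max(\gamma,1/\gamma)$ whp, uniformly on $\cA(\rho)$. Thus $\hat f_{\mathrm B}$ attains the minimax rate $\log n/n$ if and only if $k\asymp L^3$, and it then does so for every $\rho>1$.
\item[(ii)] If $k/L^3\to\kappa\in[1/4,1)$, then for every $\rho>2$, uniformly on $\cA(\rho)$,
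$$\int\frac{(\hat f_{\mathrm B}-f)^2}{f}\le\frac{1+o_P(1)}{2\log\rho}\,\frac{\log n}{n}.$$
By Lemma \ref{lem:minimax}, no estimator has a smaller constant, even if it knows $\rho$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:multi}
Let $d\ge2$.
\begin{itemize}
\item[(i)] $\hat f_{\mathrm B}$ is consistent for every positive continuous density on $[0,1]^d$ if and only if $\liminf k/L^3\ge1$. Otherwise it is inconsistent at some positive polynomial density.
\item[(ii)] There is $\kappa_0=\kappa_0(\rho,d)$ such that, if $k\ge\kappa_0L^3$, then $\cL(\hat f_{\mathrm B})\asymp(k/L)^{d/2}$ whp, uniformly on $\cA(\rho)$. In particular, $k=\lceil\kappa_0L^3\rceil$ gives the minimax rate $(\log n)^d/n$.
\end{itemize}
\end{theorem}

\begin{rem}
The choice $k\sim L^3\log L$ is within a factor $(\log\log n)^{d/2}$ of the minimax rate for every $\rho$. No choice of $k$ both recovers true marginal degrees and gives consistency for all positive continuous densities. This is more severe than the usual conflict between AIC and BIC \cite{Yang}, which concerns rates only.
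\end{rem}

\begin{rem}
The main theorem of \cite{WG} states the bound $\log n/n$ for degrees growing like a power of $n$, under an assumption that every positive polynomial density satisfies. That statement needs correction. By Lemma \ref{lem:positive}(iv) below, the normalized loss at such a density and at a degree $m$ that is a small power of $n$ has order $(mL)^{d/2}$. Theorems \ref{thm:analytic} and \ref{thm:multi} show when the nearly parametric rate does hold.
\end{rem}

With a long list, the marginal rule loses a power of $n$ even at polynomial densities. The joint rule avoids both this loss and the conflict just described.

\begin{theorem}\label{thm:joint}
Let $d\ge1$ and $k=\lfloor n^b\rfloor$ with $0<b\le a$.
\begin{itemize}
\item[(i)] $\tilde f_{\mathrm B}$ is consistent for every positive continuous density. If $f$ is a nonuniform positive polynomial, then $\Pr(\tilde m=m_*)\to1$.
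\item[(ii)] The $\chi^2$-divergence of $\tilde f_{\mathrm B}$ is whp at most $CL^{d+1}/n$, uniformly on $\cA(\rho)$, for every $\rho>1$. It is whp at most $C(L/n)^{2s/(2s+d)}$, uniformly on $\cH(s)$, for every $s\ge1/b$.
\end{itemize}
\end{theorem}
Both bounds are within a factor $\log n$ of the minimax rates.

\section{Concluding Remarks}\label{sec:concl}
The length of the candidate list is the real tuning parameter of the change-point method. In one dimension, a list much shorter than $(\log n)^3$ identifies a true degree, and a list of length $(\log n)^3/4$ estimates analytic densities optimally. In several dimensions the marginals may be simpler than the joint density, so one needs either a longer list or the joint likelihood. The critical length is of practical size. For the $272$ observations analyzed in \cite{WG} it is about $176$, and the degrees selected there were $95$ and $88$.

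The results have limits. They are first order in $\log n$, so the constants are only a rough guide in small samples. The loss bounds hold in probability. We have not optimized the exponent $a$, and so Theorem \ref{thm:joint}(ii) covers only high orders of smoothness. We also do not know whether the tolerance $\eta$ can be set to zero.

\appendix
\section{Mathematical Preparation}
Unless it is called fixed, $f$ may depend on $n$. This gives the uniformity claimed in the theorems. Inequalities are for large $n$. We fix $\eps\in(0,1/10)$ and require
$$K:=(k+1)^d\le n^{\eps/5}.$$
When $\log k=o(L)$, any $\eps$ is allowed. Otherwise we use one small $\eps$ depending only on $d$, and take $a=\eps/(6d)$ in Assumption \ref{as:k}. A constant multiplying $\eps$ or $\sqrt\eps$ depends only on $d$. Terms $o(1)$ and $O_P(1)$ may depend on $\eps$, but are uniform in the degree and in the fitted density.

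The series $I(x)=\sum_{r\ge1}x^{2r}/\{r(2r-1)\}$ shows that $I$ is strictly convex and that $I(x)/x^2$ increases from $1$ to $\log4$. So $D(m,y)$ is concave and nondecreasing in each argument, and
\begin{equation}\label{eq:D}
\min\{m,(my/\log4)^{1/2}\}\le D(m,y)\le\min\{m,(my)^{1/2}\},\qquad D(zm)\le\sqrt z\,D(m)\quad(z\le1).
\end{equation}
For $0\le j\le m$ put $\lambda_{mj}=\prod_{l=1}^j(m+1-l)/(m+1+l)$, and let $J(m,y)$ be the largest $j\le m$ with $\lambda_{mj}\ge e^{-y}$.

\begin{lemma}\label{lem:spectrum}
(i) $|J(m,y)-D(m,y)|\le2$.

(ii) If $g\in\cB_m$, then $\|g-\Pi_{J(m,y)}g\|_2^2\le(m+1)^de^{-y}$.

(iii) If $h\in V_J$ and $J\le m$, the coefficients of $h$ in degrees $m$ and higher are at most $(m+1)^{d/2}\lambda_{mJ}^{-d/2}\|h\|_2$ in absolute value. Also $\lambda_{mJ}^{-1/2}\le2^{(J+1)^2/(m+1)}$.
\end{lemma}
\begin{proof}
We have $-\log\lambda_{mj}=\sum_{l\le j}I'\{l/(m+1)\}$. As $I'$ increases, this lies between $(m+1)I\{j/(m+1)\}$ and $(m+1)I\{(j+1)/(m+1)\}$. Together with $0\le D(m+1,y)-D(m,y)\le1$, this gives (i) and the last assertion.

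Derriennic \cite{Derriennic} proved that the operator $h\mapsto\sum_ib_{mi}\int\beta_{mi}h$ has eigenfunctions $\varphi_j$ with eigenvalues $\lambda_{mj}$, $j\le m$. This operator is $BB^*$, where $Bq=\sum q_ib_{mi}$ and $q$ carries the mean square norm. Since $B$ is a bijection onto $V_m$, taking tensor products gives
$$(m+1)^{-d}\sum_{\bm i}q_{\bm i}^2=\sum_{\bm j}\frac{h_{\bm j}^2}{\lambda_{mj_1}\cdots\lambda_{mj_d}},$$
where $q_{\bm i}$ and $h_{\bm j}$ are the Bernstein and Legendre coefficients of $h\in V_m$. This proves (iii). For $h\in\cB_m$ the $q_{\bm i}$ are nonnegative with sum $(m+1)^d$. The left side is then at most $(m+1)^d$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:approx}
For $\cA(\rho)$ put $m(r)=\nu(r+1)-1$, where $\nu$ is the least positive integer with $2^{d/\nu}<\rho$. For $\cH(s)$ with $s>2d+1$ put $m(r)=\lceil(r+1)^2/\log_2(r+1)\rceil$. For all large $r$, uniformly on the class, $\Pi_rf$ is a density whose coefficients in degree $m(r)$ lie in $[\delta/2,C]$.
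\end{lemma}
\begin{proof}
By Lemma \ref{lem:spectrum}(iii), the coefficients of $\Pi_rf-\Pi_{r-1}f$ in degrees $m(r)$ and higher are bounded by $Cr^{d/2}(2^{d/\nu}/\rho)^r$ and $Cr^{2d-s}$ in the two cases. Choose $r_0$ so that these bounds sum to less than $\delta/8$ over $r>r_0$. A bound on coefficients also bounds the supremum norm, so $\Pi_{r_0}f\ge7\delta/8$. The coefficients of $\Pi_{r_0}f$ in degree $m$ differ from its values at $\bm i/m$ by $O(1/m)$, as one checks on monomials. Adding the two parts proves the lemma.
\end{proof}

If $\sqrt n\|f-\Pi_rf\|_2\to0$ and $r\to\infty$, the laws of the samples from $f$ and $\Pi_rf$ have total variation distance $o(1)$. The two versions of $\cL^{1/2}$ agree up to a factor $1+o(1)$ and a term $o(1)$. We may therefore replace $f$ by $\Pi_rf$ and assume that
\begin{equation}\label{eq:star}
\text{the coefficients of $f$ in some degree $m_+$ lie in }[c,C].
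\end{equation}
For $\cA(\rho)$ we take $r=\lceil(L+\log L)/(2\log\rho)\rceil$, so that $m_+\sim\nu L/(2\log\rho)$.

Let $P$ denote expectation under $f$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. For $u\ge-1$ put
$$F(u)=2\sum_i\log\{1+u(\bm x_i)\}-2nPu .$$
Then $F$ is concave, $F(0)=0$ and $\Lambda(g)=F(g/f-1)$. The next lemma is a quadratic expansion in growing dimension, in the spirit of \cite{Portnoy}.

\begin{lemma}\label{lem:quad}
Let $\cU$ be a linear space of dimension $N\le n^{1/10}$ on which $\sup|u|\le Cn^{1/10}\|u\|$. Define $Z\in\cU$ by $\langle Z,u\rangle=n^{-1/2}\sum_i\{u(\bm x_i)-Pu\}$. Then whp $\|Z\|^2\le NL$,
\begin{equation}\label{eq:quad}
F(\theta/\sqrt n)=2\langle Z,\theta\rangle-\|\theta\|^2+o(1)\qquad(\theta\in\cU,\ \|\theta\|^2\le n^{1/5}),
\end{equation}
and $F(\theta/\sqrt n)\le-n^{1/5}/2$ for all other $\theta\in\cU$ with $\theta\ge-\sqrt n$. Let $S_j$ be the squared norms of the projections of $Z$ on nested subspaces of dimensions $N_j$. Then $|S_j-N_j|\le\eps N_j+O_P(1)$ uniformly in $j$.
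\end{lemma}
\begin{proof}
Markov's inequality bounds $\|Z\|^2$. An orthonormal basis satisfies $\sum e_l^2\le Cn^{1/5}$. So the expected squared Frobenius distance between its empirical Gram matrix and the identity is at most $Cn^{-7/10}$, and whp the distance is at most $n^{-3/10}$. On the ball, $\sup|\theta|/\sqrt n\le Cn^{-3/10}$. Taylor's formula now gives \eqref{eq:quad} with error $O(n^{-1/10})$. On the boundary of the ball $F\le-n^{1/5}/2$, and concavity extends this outward.

The mean of $S_j$ lies in $[N_j-1,N_j]$, and its variance is at most $2N_j+Cn^{-4/5}N_j$. Refine the chain so that every dimension occurs. Apply Chebyshev's inequality at the dimensions $\lceil(1+\eps/3)^l\rceil$ and $N$, and use monotonicity between them.
\end{proof}

For densities with zeros we need a bound without moment conditions. Let $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise.

\begin{lemma}\label{lem:fixed}
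Given $N$, $y>0$ and $\alpha>0$, there is $T$ with the following property for all $n$, all $P$, and all spaces $\cU\subset L^1(P)$ of dimension at most $N$. With probability at least $1-\alpha$, every $u\in\cU$ with $u\ge-1$ satisfies $F(u)\le T$, and satisfies $F(u)\le-y$ if $nP\psi(u)\ge T$.
\end{lemma}
\begin{proof}
Let $\phi(u)=\log(1+u)$ for $u\ge-1/2$, continued by its tangent line. On $u\ge-1$,
$$\phi(u)-u\le-c\psi(u),\qquad \phi(u)^2\le C\psi(u),\qquad|\phi'(u)-1|\le2\min(1,|u|).$$
Replacing the logarithm by $\phi$ gives a concave $\bar F\ge F$. For $r\ge1$, the set $\mathcal C=\{u\in\cU:nP\psi(u)\le r\}$ is a symmetric convex body. Choose a basis $e_l\in\mathcal C$ of maximal determinant. Every $u\in\mathcal C$ then has coordinates in $[-1,1]$, and $e=\sum|e_l|$ satisfies $nP\psi(e)\le N^2r$.

On the convex set $\mathcal C\cap\{u\ge-1\}$, the partial derivatives of $\bar F$ are bounded by
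$$W=2\sum_l\Big|\sum_ie_l(\bm x_i)-nPe_l\Big|+4\sum_i\psi\{e(\bm x_i)\}.$$
Splitting each $e_l$ at $|e_l|=1$ gives $\mathrm EW\le2N(\sqrt r+2r)+4N^2r$. So with probability $1-\alpha/2$, $\bar F$ is $C_{N,\alpha}r$-Lipschitz in the coordinates and is at most $C_{N,\alpha}r$ on this set.

At a point of the set with $nP\psi(u)=r$, $\bar F$ has mean at most $-2cr$ and variance at most $Cr$. Apply Chebyshev's inequality on a net of these points whose size depends only on $N$ and $\alpha$. For large $r$, with total probability $1-\alpha$, we get $\bar F\le-cr/2$ at all such points. Concavity extends this to $nP\psi(u)\ge r$. It remains to take $r$ large.
\end{proof}

The last lemma is the standard bracketing bound; compare \cite{WS}. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

\begin{lemma}\label{lem:crude}
For any density $f$, whp $\ell(g)-\ell(f)\le-nH^2(f,g)+o(n)$ for all $g\in\cB_k$.
\end{lemma}
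\begin{proof}
Round the mixture weights of $g$ up to multiples of $1/(nK)$. This gives one of $e^{o(n)}$ functions $\bar g\ge g$ with $\int\bar g\le1+1/n$ and $H^2(g,\bar g)\le1/n$. Since $\mathrm Ee^{\{\ell(\bar g)-\ell(f)\}/2}\le e^{\{1-nH^2(f,\bar g)\}/2}$, Markov's inequality and a union bound finish the proof.
\end{proof}

\section{The Likelihood Profile and Proof of Lemma \ref{lem:profile}}
We first treat positive densities in any dimension.

\begin{lemma}\label{lem:positive}
Assume \eqref{eq:star} with $m_+\le k$. There are variables $0\le U_m\le(1+C\eps)D(m)^d+O_P(1)$ such that the following hold whp for all $m\le k$.
\begin{itemize}
\item[(i)] $\Lambda_m\le U_m+o(1)$. If $g\in\cB_m$ and $\Lambda(g)\ge-n^{1/6}$, then $\cL(g)\le4U_m-2\Lambda(g)+o(1)$.
\item[(ii)] If $m\ge m_+$, then $\Lambda_m\ge(1-C\eps)D(m,L/d)^d-O_P(1)$.
\item[(iii)] If $d=1$ and $\Lambda_m\ge-n^{1/6}$, then $(1-\eps)\cL(\hat f_m)\le(2+C\eps)D(m)-\Lambda_m+O_P(1)$.
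\item[(iv)] If $m_+\le m\le k/4$ and $m\to\infty$, every $g\in\cB_{4m}$ with $\ell(g)\ge\ell_m$ has $\cL(g)\asymp D(m)^d$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\cU_J=\{h/f:h\in V_J,\ \int h=0\}$, of dimension $(J+1)^d-1$. Lemma \ref{lem:quad} applies to $\cU_k$, because $\sup|h|\le K\|h\|_2$ on $V_k$. Put $\theta_g=\sqrt n(g/f-1)$, so that $\cL(g)=\|\theta_g\|^2$. The set $\mathcal C_m=\{\theta_g:g\in\cB_m\}$ is convex and compact.

Take $J=J(m,(1+\eps)L)$. By Lemma \ref{lem:spectrum}(ii), the difference of two points of $\mathcal C_m$ is within $CK^{1/2}n^{-\eps/2}$ of $\cU_J$. Since $\|Z\|^2\le KL$,
\begin{equation}\label{eq:thin}
\langle Z,\theta-\theta'\rangle\le S_J^{1/2}\|\theta-\theta'\|+o(1),\qquad\theta,\theta'\in\mathcal C_m .
\end{equation}
Let $\theta^\circ$ be the point of $\mathcal C_m$ nearest to $0$. Put $\zeta_m=\langle Z,\theta^\circ\rangle/\|\theta^\circ\|$, or $0$ if $\theta^\circ=0$. Bernstein's inequality gives $\Pr(|\zeta_m|>x)\le2e^{-x^2/4}$ for $x\le n^{1/4}$. Hence $\zeta_m^2\le8\log(m+1)+O_P(1)$. By Lemma \ref{lem:spectrum}(i) and \eqref{eq:D}, $U_m=S_J+\zeta_m^2$ obeys the stated bound.

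On $\mathcal C_m$ we have $\|\theta-\theta^\circ\|^2+\|\theta^\circ\|^2\le\|\theta\|^2$. So \eqref{eq:thin} and the Cauchy--Schwarz inequality give $\langle Z,\theta\rangle\le U_m^{1/2}\|\theta\|+o(1)$. If $\Lambda(g)\ge-n^{1/6}$, then $\theta_g$ lies in the ball of \eqref{eq:quad}, and
\begin{equation}\label{eq:basic}
\Lambda(g)\le2\{U_m\cL(g)\}^{1/2}-\cL(g)+o(1).
\end{equation}
This proves (i).

For (ii), let $h/f$ be the projection of $Z$ on $\cU_{J'}$, where $J'=J(m,(1-\eps)L/d)$. By Lemma \ref{lem:spectrum}(iii), the coefficients of $h/\sqrt n$ in degree $m$ are $O(KL^{1/2}n^{-\eps/2})=o(1)$. So $f+h/\sqrt n\in\cB_m$, and $\Lambda_m\ge S_{J'}-o(1)$. Part (iv) follows from (ii), from $D(m,L/d)\ge D(m)/d$, and from \eqref{eq:basic} in degree $4m$.

For (iii), let $\hat\theta$ correspond to $\hat f_m$, and let $\theta^*$ be the point of $\mathcal C_m$ nearest to $Z$. Since $\|Z-\theta^*\|^2\le\|Z-\hat\theta\|^2=\|Z\|^2-\Lambda_m+o(1)$, the expansion \eqref{eq:quad} applies at $\theta^*$ too. Maximality of $\hat\theta$ gives
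$$\|\hat\theta-\theta^*\|^2\le\|Z-\hat\theta\|^2-\|Z-\theta^*\|^2=o(1),\qquad\Lambda_m=2\langle Z,\theta^*\rangle-\|\theta^*\|^2+o(1).$$
Projections on a convex set satisfy $\|\theta^*-\theta^\circ\|^2\le\langle Z,\theta^*-\theta^\circ\rangle$. With \eqref{eq:thin}, this yields $\langle Z,\theta^*-\theta^\circ\rangle\le S_J+o(1)$. Therefore
$$\|\theta^*\|^2\le2S_J+2|\zeta_m|\,\|\theta^*\|-\Lambda_m+o(1).$$
Bounding the middle term by $\eps\|\theta^*\|^2/2+2\zeta_m^2/\eps$ proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
Write $f=wf_1$. Here $w$ is a product of powers of $x$ and $1-x$, of degree $\omega$, and $f_1$ is a polynomial that is positive on $[0,1]$. All powers of $k$ are $n^{o(1)}$.

\emph{Lower bound.} Use the spaces $\{h/f_1:h\in V_J,\ \int wh=0\}$, of dimension $J\le k$. By Markov's inequality for polynomials, $|h|\ge\frac12\sup|h|$ on an interval of length $1/(4k^2)$. So $\sup|u|\le k^C\|u\|$, and Lemma \ref{lem:quad} applies.

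For $m$ above a fixed bound, the coefficients of $f_1$ in degree $m-\omega$ are at least $c$. Let $h/f_1$ be the projection of $Z$ on the space with $J=J(m-\omega,(1-\eps)L)$. The coefficients of $h/\sqrt n$ in degree $m-\omega$ are $o(1)$ by Lemma \ref{lem:spectrum}(iii). Thus $w(f_1+h/\sqrt n)\in\cB_m$, and
\begin{equation}\label{eq:lower}
\Lambda_m\ge S_{J(m-\omega,(1-\eps)L)}-o(1)\ge(1-C\eps)D(m)-O_P(1).
\end{equation}
For the finitely many other $m\ge m_*$, use $\Lambda_m\ge0$.

\emph{Upper bound.} Let $E=[n^{-\sigma},1-n^{-\sigma}]$, with $\sigma>0$ so small that $f\ge n^{-\eps}$ on $E$. For $g\in\cB_m$ and $u=g/f-1$ we have $\Lambda(g)=F(u1_E)+F(u1_{E^c})$.

Lemma \ref{lem:quad} applies to the spaces $\{1_Eh/f:h\in V_J\}$, $J\le k$, on which $\sup|u|\le Ckn^\eps\|u\|$. Take $J=J(m,(1+2\eps)L)$. By Lemma \ref{lem:spectrum}(ii), applied to $g$ and to $f$, the function $\sqrt n\,u1_E$ is within $2K^{1/2}n^{-\eps/2}$ of the $J$th space. Hence
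$$F(u1_E)\le S_J+o(1)\le(1+C\eps)D(m)+O_P(1).$$

Fix an integer $r>2/\sigma$. We have $|g^{(r)}|\le(k+1)(2k)^r$. By Taylor's formula there is a function $\bar g$, polynomial of degree less than $r$ on each component of $E^c$, with $g\le\bar g\le g+2/n$ there. So $F(u1_{E^c})\le F\{(\bar g/f-1)1_{E^c}\}+4$. The last argument lies in a space of dimension at most $2r+1$ that does not depend on $g$ or $m$. By Lemma \ref{lem:fixed}, this term is at most $O_P(1)$. As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\section{The Implied Penalty}
In the next lemma $\hm$ is the maximizer of \eqref{eq:rule} for either time scale. Let
$$\cM=\{m\ge1:\ t_m\le\eps t_k,\ G_m\le n^\eps\}.$$

\begin{lemma}\label{lem:rule}
Suppose that whp $\ell_k\asymp n$ and $G_{m_1}\le n^{\eps/4}$ for some $1\le m_1=o(k)$. Then whp $\hm\in\cM$ and, for all $m\in\cM$,
\begin{equation}\label{eq:opt}
\log(G_m/G_\hm)\ge(L/t_k)\{t_\hm-t_m-C\eps|t_\hm-t_m|\}.
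\end{equation}
\end{lemma}
\begin{proof}
Let $\Ent$ be the binary entropy and $z_m=t_m/t_k$. Maximizing $R$ is the same as minimizing
\begin{equation}\label{eq:Q}
Q(m)=t_m\log A_m+(t_k-t_m)\log G_m+t_k\Ent(z_m).
\end{equation}
We have $Q(\hm)\le Q(m_1)\le\eps t_kL/3$. Both logarithms are at least $\log\eta$, so each of $z_\hm\log A_\hm$ and $(1-z_\hm)\log G_\hm$ is at most $\eps L/2$. Since $A_\hm+G_\hm\ge\ell_k$, one of these two numbers is at least $cn$. If it were $G_\hm$, then $z_\hm\ge1-\eps$, so $\hm>m_1$ and $G_\hm\le G_{m_1}$, a contradiction. Hence $A_\hm\ge cn$. This gives $z_\hm\le\eps$, and then $G_\hm\le n^\eps$.

For $m\in\cM$ with $m\ne\hm$, put $\Delta=t_\hm-t_m$, so that $|\Delta|\ge1/(2k)$. Then
$$0\ge Q(\hm)-Q(m)=\Delta\log\frac{A_\hm}{G_\hm}+t_m\log\frac{A_\hm}{A_m}+t_k\{\Ent(z_\hm)-\Ent(z_m)\}-(t_k-t_m)\log\frac{G_m}{G_\hm}.$$
The first term is $\Delta L\{1+O(\eps)\}$. The second is $O(t_kn^{\eps-1})$, and the third is at most $|\Delta|\log(et_k/|\Delta|)$ in absolute value. Both are $O(\eps L|\Delta|)$. Dividing by $t_k-t_m\in[(1-\eps)t_k,t_k]$ proves \eqref{eq:opt}.
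\end{proof}

The condition $\ell_k\asymp n$ holds whenever we use the lemma. Indeed $\ell_k=\ell(f)+\Lambda_k/2$, where $0\le\Lambda_k=o(n)$ and $\ell(f)/n-\int f\log f\to0$ in probability, and $\int f\log f\asymp1$ by Pinsker's inequality.

We will also have $G_m>\eta$ on $\cM$, so that $2G_m=\Lambda_k-\Lambda_m$ there. Then \eqref{eq:opt} gives, for $m\in\cM$,
\begin{align}
\Lambda_\hm-\Lambda_m&\ge(1-C\eps)\,2G_\hm L(t_\hm-t_m)/t_k&&(m<\hm),\label{eq:over}\\
\Lambda_m-\Lambda_\hm&\le2G_m\big[\exp\{(1+C\eps)L(t_m-t_\hm)/t_k\}-1\big]&&(m>\hm).\label{eq:under}
\end{align}
Note also that $m\in\cM$ implies $\Lambda_m\ge-n^{1/6}$.

For $\gamma<1$, let $m^\circ$ be the real maximizer of $D(m)-\gamma m$. On $m>L/\log4$ the function $D$ is strictly concave, with
$$D'(m)=\frac{-\log(1-x^2)}{\log\{(1+x)/(1-x)\}},\qquad I(x)=L/m,$$
and this derivative decreases from $1$ to $0$. So $m^\circ/L$ is a continuous function of $\gamma$, and $m^\circ\sim L/(4\gamma^2)$ as $\gamma\to0$. For $\gamma$ bounded away from one, \eqref{eq:gamma} gives $m^\circ\asymp k/L^2$ and $D(m^\circ)\asymp L/\gamma\asymp(k/L)^{1/2}$.

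\begin{lemma}\label{lem:penalty}
Let $d=1$ and $t_m=m$, and assume the conditions of Lemma \ref{lem:rule}. Suppose that $\Lambda_m\le(1+C\eps)D(m)+O_P(1)$ for $m\le k$, and that $\Lambda_m\ge(1-C\eps)D(m)-O_P(1)$ for $m_+\le m\le k$, where $m_+\le k$.
\begin{itemize}
\item[(i)] The following holds whp. If $m\in\cM$ and $m<\hm$, or if $\Lambda_m\ge0$ and $1\le m\le\eps k/L$, then
\begin{equation}\label{eq:pen}
\Lambda_\hm-\Lambda_m\ge\gamma\{\hm-m-C\sqrt\eps\,|\hm-m|\}.
\end{equation}
\item[(ii)] Let $\gamma\le\gamma_0<1$, $m_+\le m^\circ$ and $0<\eps_1<1$. If $\eps$ is small enough in terms of $\gamma_0$ and $\eps_1$, then $|\hm/m^\circ-1|\le\eps_1$ whp.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:D}, $2G_m\ge(1-C\sqrt\eps)D(k)$ on $\cM$. If $\Lambda_m\ge0$, then $2G_m\le(1+C\eps)D(k)$. So (i) follows from \eqref{eq:over} and \eqref{eq:under}.

For (ii), apply \eqref{eq:pen} with $m=\lceil m^\circ\rceil$, and put $y=\hm/m^\circ$. Using $\gamma m^\circ\le D(m^\circ)\to\infty$ and $D(\hm)\le(1+y)D(m^\circ)$, we get whp
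$$\Phi_\gamma(y):=\frac{D(ym^\circ)-D(m^\circ)-\gamma m^\circ(y-1)}{D(m^\circ)}\ge-C\sqrt\eps\,(1+y).$$
The function $\Phi_\gamma$ depends on $n$ only through $\gamma$. It is concave, with a unique maximum $0$ at $y=1$. It is continuous in $\gamma$ and tends to $-(\sqrt y-1)^2/2$ as $\gamma\to0$. Hence $\Phi_\gamma(y)\le-c(1+y)$ for $|y-1|\ge\eps_1$, with $c$ depending only on $\gamma_0$ and $\eps_1$. This proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:degree}}
By Lemma \ref{lem:profile}, Lemmas \ref{lem:rule} and \ref{lem:penalty} apply with $m_1=m_+=m_*$ and any $\eps$. For $m<m_*$, Lemma \ref{lem:crude} gives $G_m\ge cn$ whp. Hence $\hm\ge m_*$ whp. Taking $m=m_*$ in \eqref{eq:pen},
\begin{equation}\label{eq:tight}
(1-C\sqrt\eps)\,\gamma\,(\hm-m_*)\le(1+\eps)\hm+O_P(1).
\end{equation}

(i) If $k=o(L^3)$, then $\gamma\to\infty$, and \eqref{eq:tight} forces $\hm=m_*$ whp.

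Conversely, let $\gamma\le C_0$ along a subsequence. Put $v(x)=x^{m_*+1}$ and $f_n=f\{1+\tau(v-Pv)/\sqrt n\}$, with $\tau$ fixed. Then $f_n\in\cB_{2m_*+1}$. As $fv\notin V_{m_*}$, the $L^1$ distance from $f_n$ to $\cB_{m_*}$ is at least $c\tau/\sqrt n$. By Jensen's inequality, $n\int\psi(g/f_n-1)f_n\ge c^2\tau^2$ for all $g\in\cB_{m_*}$.

Apply Lemma \ref{lem:fixed} under $f_n$. For large $\tau$, the event
$$\Lambda_{2m_*+1}-\Lambda_{m_*}>2C_0(m_*+1)$$
has probability at least $1/2$ under $f_n$. The likelihood ratio of the two samples has second moment at most $e^{\tau^2}$. By the Cauchy--Schwarz inequality, the event has probability at least $e^{-\tau^2}/4$ under $f$. On this event, \eqref{eq:pen} with $m=2m_*+1$ excludes $\hm=m_*$.

(ii) Here $\gamma\to\kappa^{-1/2}>1$, so \eqref{eq:tight} gives $\hm=O_P(1)$. As $\eps$ is arbitrary, \eqref{eq:pen} shows that $\Lambda_\hm-\gamma\hm\ge\Lambda_m-\gamma m-o_P(1)$ for each fixed $m\ge m_*$.

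If the coefficients of $f$ are positive, then for fixed $m\ge m_*$ the maximizer of \eqref{eq:quad} over $\cU_m$ is feasible whp. So $\Lambda_m=S_m+o_P(1)$. By the central limit theorem, the increments of $S_m$ converge jointly to independent $\chi^2_1$ variables. The limiting walk has negative drift and a unique maximizer, so $\hm-m_*$ converges in law to it. The displayed probability is Spitzer's formula \cite{Spitzer}: a random walk $(T_r)$ stays nonpositive with probability $\exp\{-\sum r^{-1}\Pr(T_r>0)\}$. The series converges because $\kappa<1$.

(iii) Fix $m'$. On $\{\hm\le m'\}$, \eqref{eq:pen} and \eqref{eq:lower} give $\Lambda_{m'}\ge S_{m-\omega}-m-o_P(1)$ for every large fixed $m$. The left side is $O_P(1)$. The right side converges to a centered random walk shifted by $-\omega$, whose supremum is infinite. Hence $\Pr(\hm\le m')\to0$.

Parts (iv) and (v) follow from Lemma \ref{lem:penalty}(ii), from \eqref{eq:gamma}, and from the equation $D'(m^\circ)=\gamma$. \qed

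\section{Proof of Lemma \ref{lem:minimax}}
Put $f_0(\bm x)=\prod_v(1/2+x_v)$, $J=\lfloor(1-\eps)L/(2\log\rho)\rfloor$ and $N=(J+1)^d-1$. Draw $f=f_0+h/\sqrt n$, with $h$ uniform on the $N$-dimensional ball
$$\Big\{h\in V_J:\ \int h=0,\ \int h^2/f_0\le n^{\eps/2}\Big\}.$$
Since $\|h\|_2/\sqrt n=o(\rho^{-J})$ and $\sup|h|/\sqrt n\to0$, all these densities belong to $\cA(\rho)$.

Apply Lemma \ref{lem:quad} at the density drawn. Then whp the log-likelihood of each $g$ in the family is a constant minus $\|\theta_g-Z\|^2/2+o(1)$. Also whp $h$ is at distance at least $n^{\eps/8}$ from the boundary of the ball, while $\|Z\|^2\le NL$. So the posterior law of $\theta_g$ is within $o(1)$ in total variation of the standard normal law centered at $Z$.

The ratios of the densities in the family tend uniformly to one. Hence the densities at which a given estimate has loss at most $(1-\eps)N$ correspond to a subset of a ball of squared radius $(1-\eps/2)N$. By Anderson's inequality, this ball has normal measure at most $\Pr\{\chi_N^2\le(1-\eps/2)N\}\to0$. So the prior average of $\Pr\{\cL\le(1-\eps)N\}$ tends to zero. Choosing suitable $f_n$ in the family and renaming $\eps$ completes the proof. \qed

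\section{Proof of Theorem \ref{thm:analytic}}
\emph{Upper bound in (i).} We may assume \eqref{eq:star} with $m_+\asymp L$. By Lemma \ref{lem:positive}, Lemmas \ref{lem:rule} and \ref{lem:penalty} apply with $m_1=m_+$.

If $\hm<m_+$, the exponent in \eqref{eq:under} with $m=m_+$ is bounded, because $k\ge L^2$. So $\Lambda_\hm\ge-C\gamma L$. If $\hm\ge m_+$, then $\Lambda_\hm\ge0$. If $\hm\ge2m_+$, then \eqref{eq:pen} gives
$$\gamma\hm/4\le\Lambda_\hm\le2D(\hm)\le2(\hm L)^{1/2},$$
and so $D(\hm)\le8L/\gamma$. In all cases $\Lambda_\hm\ge-C\gamma L$ and $D(\hm)\le CL(1+1/\gamma)$. Lemma \ref{lem:positive}(i) gives the bound.

\emph{Lower bound in (i).} We may consider three ranges of $\gamma$ separately. For $1/2\le\gamma\le8$, use Lemma \ref{lem:minimax}. For $\gamma\le1/2$, take $f=f_0$. Lemma \ref{lem:penalty}(ii) with $\eps_1=1/2$ and Lemma \ref{lem:positive}(iv) give $\cL\asymp D(m^\circ)\asymp L/\gamma$ whp.

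For $\gamma\ge8$, take $f=f_0+\sigma\varphi_J$, where
$$J=\lfloor L\min\{1/2,1/(4\log\rho)\}\rfloor,\qquad n\sigma^2=c_1\gamma L,$$
and $c_1$ is a small constant. As $\sigma=n^{-1/2+o(1)}$, we have $f\in\cA(\rho)$, and Lemma \ref{lem:spectrum}(iii) gives \eqref{eq:star} with $m_+=J$.

We claim that $\hm<J$ whp. This is trivial if $k<J$. Otherwise \eqref{eq:quad} gives $\Lambda_1\ge\Lambda(f_0)\ge-Cc_1\gamma L$ whp, and Lemma \ref{lem:penalty} applies with $m_1=1$. By \eqref{eq:pen},
$$\gamma(\hm-1)/2\le2\hm+Cc_1\gamma L+O_P(1).$$
For small $c_1$ this excludes $\hm\ge J$. So $\hat f_{\mathrm B}$ is orthogonal to $\varphi_J$, and $\cL\ge cn\sigma^2$. Finally, \eqref{eq:gamma} shows that $\max(\gamma,1/\gamma)$ is bounded exactly when $k\asymp L^3$.

(ii) Now $\nu=1$, so $m_+\sim L/(2\log\rho)$ and $D(m_+)=m_+$. The limit of $\gamma$ lies in $(1,2]$. Lemma \ref{lem:positive}(ii) and \eqref{eq:pen} give
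$$\Lambda_\hm\ge m_++\gamma(\hm-m_+)-C\sqrt\eps\,(\hm+m_+)-O_P(1).$$
Also $\Lambda_\hm\le(1+C\eps)\hm+O_P(1)$. Since $\eps$ is arbitrary and $\lim\gamma>1$, it follows that $\hm\le\{1+o_P(1)\}m_+$. Inserting the lower bound for $\Lambda_\hm$ into Lemma \ref{lem:positive}(iii) gives
$$\cL(\hat f_{\mathrm B})\le m_++(2-\gamma)(\hm-m_+)+o_P(L)\le m_++o_P(L).$$
The proof is complete. \qed

\section{Proof of Theorem \ref{thm:multi}}
(i) \emph{Necessity.} Suppose that $k/L^3\to\kappa<1$ along a subsequence. Take $f=f_0+\sigma\varphi_2(x_1)\varphi_2(x_2)$ with a small fixed $\sigma>0$. This is a positive polynomial, and all its marginals equal $1/2+x$. By Theorem \ref{thm:degree}(i) and (ii), $\hm_1=1$ with probability bounded away from zero. On this event $\hat f_{\mathrm B}$ is orthogonal to $\varphi_2(x_1)\varphi_2(x_2)$, so $\|\hat f_{\mathrm B}-f\|_1\ge\sigma/5$.

\emph{Sufficiency.} We first show that every selected degree tends to infinity in probability. Let $f$ now denote a marginal. There are three cases.

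If $f$ is a nonuniform polynomial, pass to subsequences. Use Theorem \ref{thm:degree}(iii) and (iv) when $k/L^3$ is bounded, and Lemma \ref{lem:penalty}(ii) when $\gamma\le1/2$.

If $f$ is not a polynomial, fix $m'$ and let $\alpha=\min_{g\in\cB_{m'}}H^2(f,g)>0$. By Bernstein's approximation theorem, some fixed $\cB_{m''}$ contains a density $g\ge e^{-\alpha/10}f$. By Lemma \ref{lem:crude}, whp $G_m\ge n\alpha/2$ for $m\le m'$, while $G_{m''}\le n\alpha/4$. For bounded $m$, \eqref{eq:Q} reads $Q(m)=t_k\log G_m+O(L)$. Since $t_k/L\to\infty$, we get $Q(m)>Q(m'')$ for all $m\le m'$.

If $f$ is uniform, Lemma \ref{lem:positive} gives $Q(m)\ge k[\log\{D(k)/2\}-C\eps]$ whp for bounded $m$. At $m=\lfloor k/4\rfloor$, both $A_m$ and $G_m$ equal $\{1+O(\eps)\}D(k)/4$. So at this degree
$$Q(m)\le k[\log\{D(k)/2\}-\log2+\Ent(1/4)+C\eps].$$
This is smaller, because $\Ent(1/4)<\log2$.

Return to the joint density. Given $\alpha>0$, choose a fixed Bernstein density $g\ge e^{-\alpha}f$. Then whp $g\in\cB_{\hat{\bm m}}\subset\cB_k$, so $\ell(\hat f_{\mathrm B})\ge\ell(f)-n\alpha$. Lemma \ref{lem:crude} gives $H^2(f,\hat f_{\mathrm B})\le\alpha+o(1)$, which proves consistency.

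(ii) We may assume \eqref{eq:star} with $m_+\sim\nu L/(2\log\rho)$. The marginals inherit this property, since their coefficients are averages of those of $f$. Choose $\kappa_0$ so large that $\gamma\le1/2$ and $m^\circ\ge2m_+$. Apply Lemma \ref{lem:penalty}(ii) with $\eps_1=1/2$ to each marginal. Then whp $\cB_m\subset\cB_{\hat{\bm m}}\subset\cB_{4m}$, where $m=\lceil m^\circ/2\rceil$. Lemma \ref{lem:positive}(iv) gives $\cL(\hat f_{\mathrm B})\asymp D(m^\circ)^d\asymp(k/L)^{d/2}$. \qed

\section{Proof of Theorem \ref{thm:joint}}
Suppose that \eqref{eq:star} holds with $m_+\le k$. By Lemma \ref{lem:positive} and \eqref{eq:D}, whp
$$\Lambda_k\asymp L^{d/2}t_k,\qquad \max(\Lambda_m,U_m)\le2L^{d/2}t_m+O_P(1).$$
With $\eps$ small in terms of $d$, it follows that $G_m\ge cL^{d/2}t_k$ on $\cM$. Under the conditions of Lemma \ref{lem:rule}, \eqref{eq:over} therefore gives
\begin{equation}\label{eq:joint}
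cL^{1+d/2}(t_{\tilde m}-t_{m_1})\le2L^{d/2}t_{\tilde m}-\Lambda_{m_1}+O_P(1)\qquad\text{if }\tilde m>m_1 .
\end{equation}

(i) Let $f$ be a nonuniform positive polynomial, and take $m_1=m_*$, so that $\Lambda_{m_1}\ge0$. Lemma \ref{lem:crude} excludes $\tilde m<m_*$. Inequality \eqref{eq:joint} excludes $\tilde m>m_*$, since then $t_{\tilde m}-t_{m_*}\ge ct_{\tilde m}$. If $f$ is not a polynomial, the argument in the proof of Theorem \ref{thm:multi}(i) gives $\tilde m\to\infty$. In these two cases, and trivially for the uniform density, $\ell(\tilde f_{\mathrm B})\ge\ell(f)-o_P(n)$. Consistency follows from Lemma \ref{lem:crude}.

(ii) For $\cA(\rho)$, take $m_1=m_+\asymp L$ and $g=f$. For $\cH(s)$, note that $s\ge1/b>2d+1$. The largest $r$ with $m(r)\le k$ satisfies $r\asymp(kL)^{1/2}$, so $\sqrt n\,r^{-s}\to0$ and we may assume \eqref{eq:star}. Take
$$r_1=\lceil(n/L)^{1/(2s+d)}\rceil,\qquad m_1=m(r_1)\asymp r_1^2/L,\qquad g=\Pi_{r_1}f .$$
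Put $\Gamma=L^{1+d/2}t_{m_1}$. In both cases $g\in\cB_{m_1}$, $\cL(g)\le C\Gamma$ and $Lt_{m_1}/t_k\to0$. By \eqref{eq:quad}, whp $\Lambda_{m_1}\ge-C\Gamma$. Hence $G_{m_1}\le CL^{d/2}t_k$, and Lemma \ref{lem:rule} applies.

If $\tilde m<m_1$, then \eqref{eq:under} gives $\Lambda_{\tilde m}\ge-C\Gamma$. If $\tilde m\ge m_1$, the same bound holds by monotonicity, and \eqref{eq:joint} gives $t_{\tilde m}\le Ct_{m_1}$. Lemma \ref{lem:positive}(i) now yields $\cL(\tilde f_{\mathrm B})\le C\Gamma$ whp. Finally, $\Gamma\asymp L^{d+1}$ for $\cA(\rho)$, and $\Gamma\asymp Lr_1^d\asymp n(L/n)^{2s/(2s+d)}$ for $\cH(s)$. \qed

\end{document}
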